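# THE COST OF STALE RANKS: SHARP REGRET RATES FOR RANK-UCB1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RANK-UCB1 replaces each bandit reward by its rank under a reference distribution learned online, and never revises that rank. Its known expected-regret guarantees are $\widetilde O(T^{7/9})$ in the worst case and, without forced exploration, $O(T/(\log T)^{\zeta})$ on each fixed instance. We show that both slow rates occur. For fixed $K\ge3$ arms, any fixed positive bonus coefficient, and $t^\alpha$ forced pulls by round $t$, the worst-case expected rank-regret is $\Theta(T^{\max\{\alpha,\,1-\alpha^2/2\}})$. The default algorithm therefore has exact order $T^{7/9}$. Among schedules whose forced fraction decreases with time, the best exponent is $\sqrt3-1$ if the schedule ignores the horizon and $2/3$ if it may use the horizon. Without forced exploration, we give an explicit condition under which expected regret is $T/(\log T)^{\Theta(1)}$ for every positive bonus coefficient, although regret is logarithmic almost surely. All five continuous benchmarks on which RANK-UCB1 was introduced satisfy this condition.

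## 1 INTRODUCTION

Ranks are a natural form of feedback when rewards have heavy tails, because they are bounded and need no moments. Anonymous (2027) builds a bandit algorithm on this observation. RANK-UCB1 scores each reward against the average of the arms' current empirical CDFs, keeps the score permanently, and runs a UCB rule with forced exploration (FE).

That work leaves two questions open. It proves a worst-case bound of $\widetilde O(T^{7/9})$ without a lower bound. For the variant without FE, it proves almost-sure logarithmic regret, but its general bound in expectation is barely sublinear. It leaves open whether particular Pareto or lognormal instances have logarithmic expected regret.

To see where $7/9$ comes from, suppose that $M(t)$ of the first $t$ rounds are forced. An arm played heavily up to round $n$ is scored against a reference with error about $M(n)^{-1/2}$. If it is then abandoned, it receives at most $M(T)$ further scores, too few to repair its average when $n$ is a large multiple of $M(T)$. An error of order $M(M(T))^{-1/2}$ could thus last until the horizon. However, the algorithm would have to play the best arm heavily while underrating it, and then leave it before the error disappears. *Can i.i.d. rewards produce this sequence of events with appreciable probability?*

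We show that they can. For fixed $K\ge3$ and a positive bonus coefficient, the worst-case regret is governed by
$$\Psi_M(T)=M(T)+\frac{T}{\sqrt{M(M(T))}}.\tag{1}$$
This is the exact order for every power schedule. It is correct within a factor $\sqrt{\log T}$ for every polynomially growing schedule with $M(t)/t$ nonincreasing. The composition $M\circ M$ makes the timing of exploration matter. Spreading $T^{2/3}$ forced pulls over the run costs $T^{7/9}$, while making the same pulls at the start costs $T^{2/3}$.

Without FE, the UCB bonus acts like the schedule $M(t)=\log t$. A lasting error then requires only about $\log\log T$ misleading rewards, an event of probability $(\log T)^{-O(1)}$. We prove that this gives nearly linear expected regret on the Pareto, lognormal and exponential benchmarks of Anonymous (2027), however large the fixed bonus coefficient is.

## 2 RELATED WORK

The closest results are the upper bounds of Anonymous (2027), who also identify historical scoring error as the obstacle in their analysis. Our upper bound refines their argument by removing logarithms and allowing general schedules. The lower bounds are our main contribution.

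Xu et al. (2019) study the Borda objective with finitely many ordered feedback values. Their Borda-UCB recomputes its estimates and has logarithmic regret. They also prove an $\Omega(\Delta^{-2}\log T)$ lower bound on a three-arm instance, and polynomial regret for an idealized Thompson sampler. We borrow their observation that a rarely sampled third arm can decide the order of two better arms. The rate $T^{2/3}$ is familiar from Borda dueling bandits (Saha et al., 2021), and we do not claim it as a new target. Our subject is the additional cost of retaining scores.

Almost-sure and expected regret are known to differ (Cowan & Katehakis, 2015). Fan & Glynn (2021) derive heavy regret tails by changes of measure in the tradition of Lai & Robbins (1985), and we use the same device. Their bad events have probability polynomially small in $T$, whereas ours have probability polynomially small in $\log T$.

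The inertia of long sample averages has been used to defeat bandit algorithms in changing environments (Mendelson & Tadmor, 2025). UCB also fails under exogenous variation (Qin & Russo, 2022) and evolving feedback bias (Faw et al., 2025). Here the rewards are stationary and unbiased. The drift comes from the algorithm's own consistent estimate of the reference.

## 3 SETUP AND OBJECTIVE

Arm $i\in[K]$ has an i.i.d. reward stream $R_{i,1},R_{i,2},\dots$ with CDF $F_i$, and the streams are independent. In round $t$ the learner selects $I_t$ and observes that arm's next reward $r_t$. Let $N_i(t)$ count pulls through round $t$, and put $n_i(t)=N_i(t-1)$. Following Anonymous (2027), define
$$G=\frac1K\sum_jF_j,\qquad \mu_i=\int G\,dF_i,\qquad \Delta_i=\max_j\mu_j-\mu_i,\qquad R_T=\sum_i\Delta_iN_i(T).$$
We write $\widehat F_{j,n}$ for the empirical CDF (eCDF) of the first $n$ rewards of arm $j$.

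## 4 ALGORITHM: RANK-UCB1 WITH A GENERAL SCHEDULE

**Scores and indices.** After inserting $r_t$ into its arm's CDF structure, the algorithm records the score
$$Z_t=\frac1K\sum_j\widetilde F_{j,N_j(t)}(r_t).$$
Here $\widetilde F_{j,n}\in[0,1]$ is the structure's answer, and an empty structure answers zero. Let $\widehat\mu_i(t)$ be the average of arm $i$'s scores before round $t$. A nonforced round selects an arm maximizing
$$U_i(t)=\widehat\mu_i(t)+b_i(t),\qquad b_i(t)=\sqrt{\rho\log t/n_i(t)}.$$
Any nonanticipating tie-breaking rule is allowed.

**Schedules.** A *schedule* is a nondecreasing function $M:[1,\infty)\to[1,\infty)$ with $M(1)=1$ and $M(t)/t$ nonincreasing. It may depend on $T$. Round $t$ is forced if fewer than $\max\{K,\lceil M(t)\rceil\}$ earlier rounds were forced, and forced rounds cycle through the arms. The original algorithm has $M(t)=t^{2/3}$ and $\rho=1/6$. The *no-FE variant* has $M\equiv1$ and exact eCDFs.

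**Compression.** We assume
$$\|\widetilde F_{j,n}-\widehat F_{j,n}\|_\infty\le\eta\le C_0T^{-1/3}$$
for a fixed $C_0$. This covers exact eCDFs. It also covers the buffered Greenwald–Khanna implementation of Anonymous (2027), which is exact until a buffer of order $T^{1/3}$ fills and has error $T^{-1/3}+O(1/n)$ afterwards.

## 5 ANALYSIS OF RANK-UCB1

We treat worst-case regret with FE first, and fixed instances without FE second. Appendix A contains all proofs.

### 5.1 Worst-case regret with forced exploration

Let $W_T(M)$ be the supremum of $\mathbb ER_T$ over all $K$-armed instances.

**Theorem 5.1 (Worst-case rank-regret).** *Fix $K\ge3$, $\rho>0$ and $\beta\in(0,2/3)$. There are positive constants $c,C,T_0$, depending only on $K,\rho,\beta,C_0$, such that the following hold for all $T\ge T_0$ and every schedule $M$.*

1. *$W_T(M)\le C\,\Psi_M(T)$.*
2. *If $M(M(T))\ge T^\beta$, then $W_T(M)\ge c\,\Psi_M(T)/\sqrt{\log T}$.*
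3. *If in addition $M(T)\ge M(M(T))\log T$ or $M(T)=M(M(T))$, then $W_T(M)\ge c\,\Psi_M(T)$.*

*The lower bounds hold already for lognormal instances.*

The hard instances depend on $T$, so the theorem is consistent with the known $O(T^{2/3})$ bound on each fixed instance.

**Corollary 5.2 (Limits of tuning).** *Fix $K\ge3$ and $\rho>0$.*

1. *For $M(t)=t^\alpha$ with $0<\alpha<1$, we have $W_T=\Theta(T^{\max\{\alpha,1-\alpha^2/2\}})$. In particular, the original algorithm has $W_T=\Theta(T^{7/9})$.*
2. *Every schedule independent of $T$ satisfies $\limsup_TW_T/T^{\sqrt3-1}>0$. The schedule $M(t)=t^{\sqrt3-1}$ attains this order.*
3. *The schedule $M(t)=\min\{t,T^{2/3}\}$ has $W_T=\Theta(T^{2/3})$, and no schedule has smaller order.*

The lower bound uses a fluctuation of ordinary size in one reference arm. The fluctuation first depresses the scores of both leading arms while leaving the best arm ahead. It then changes direction, which hands the lead to the runner-up, and finally fades. By that time the best arm has too many low scores for FE to repair.

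The main difficulty is that a similar trap could form earlier and disrupt this sequence. We prevent this by giving the reference arms a small gap, chosen so that the bonus keeps all counts comparable during an initial period (Lemma A.2).

### 5.2 Expected regret without continued forced exploration

**Theorem 5.3 (Nearly linear expected regret).** *Let $K\ge4$, and let arm 1 be uniquely optimal. Suppose that all reward laws are continuous and concentrated on an open interval $J$, and that arms $2,\dots,K$ have positive continuous densities on $J$. Put $\pi=\mathbb P(R_{2,1}>R_{1,1})$ and $w=\min_{j\ge3}\mathbb P(R_{2,1}>R_{j,1})$, and assume*
$$\frac2{K+2}<\pi\le\frac12,\qquad \pi+(K-2)w>\frac{K-1}2.\tag{2}$$
*For every $\rho>0$ there is a finite $C$, depending on $\rho$ and the instance, such that the no-FE variant satisfies, for all large $T$,*
$$\mathbb P\big(N_1(T)\le C\log^2T\big)\ge(\log T)^{-C},\qquad \mathbb ER_T\ge\frac{T}{(\log T)^{C}}.$$

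Anonymous (2027, Eq. 25) proves $\mathbb ER_T=O(T/(\log T)^\zeta)$ for every $0<\zeta<\rho\Delta_{\min}^2/2$, where $\Delta_{\min}$ is the smallest positive gap. Under the hypotheses of Theorem 5.3, therefore, only the power of the logarithm can be improved.

### 5.3 Recomputed scores

To isolate the cause of these rates, consider the *rescored variant*. It uses exact eCDFs and replaces $\widehat\mu_i(t)$ by the mean rank of arm $i$'s rewards under the current reference.

**Proposition 5.4 (Rescoring).** *For fixed $K$ and $\rho$, the rescored variant has worst-case expected regret $O(M(T)+T/\sqrt{M(T)})$. Suppose further that $M\equiv1$, $\rho>1$, the laws are continuous, and $F_1\le F_j$ with $F_1\ne F_j$ for all $j\ge2$. Then $\mathbb ER_T=O(\log T)$.*

Rescoring thus removes the second application of $M$ in (1).

## 6 CONSEQUENCES FOR THE BENCHMARKS

Anonymous (2027, Appendix D) uses five instances with continuous rewards. Table 1 checks (2) for each, with the runner-up as arm 2. The entries come from the closed-form pairwise probabilities in that appendix. Every row has $2/(K+2)\le2/7<\pi$, and the support condition holds with $J=(1,\infty)$ or $(0,\infty)$.

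Table 1: All five continuous benchmarks satisfy (2).

| Instance | $K$ | $\pi$ | $w$ | $\pi+(K-2)w$ | $(K-1)/2$ |
|---|---|---|---|---|---|
| Pareto-5 | 5 | $11/24$ | $19/32$ | 2.240 | 2 |
| Pareto-7 | 7 | 0.438 | $19/33$ | 3.316 | 3 |
| Exponential | 10 | $11/24$ | $14/27$ | 4.606 | 4.5 |
| Lognormal | 5 | 0.327 | 0.673 | 2.345 | 2 |
| Infinite-mean Pareto | 5 | $5/11$ | $7/13$ | 2.070 | 2 |

The no-FE variant therefore has expected regret $T/(\log T)^{\Theta(1)}$ on each of them. In particular, the sufficient condition for logarithmic expectation in Anonymous (2027, Eq. 24) fails on all five. The four instances other than the lognormal one have a stochastically dominant arm. On these, for any $\rho>1$, rescoring alone reduces expected regret to $O(\log T)$.

## 7 DISCUSSION AND CONCLUSION

A retained rank carries the error of the reference at the time it was recorded. An arm's average at round $T$ can consequently be only as accurate as the reference was around round $M(T)$. This accounts for both the exponent $7/9$ and the nearly linear expectation without FE. RANK-UCB1 already takes the horizon as an input, so moving its forced pulls to the start improves its worst-case rate with no additional storage.

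Our lower bounds concern this family of algorithms and are asymptotic. The constants are large, so the results do not conflict with the good performance reported at $T=50{,}000$. We have not determined the dependence on $K$, the worst-case rate for $K=2$ or $\rho=0$, or the exact power of the logarithm in Theorem 5.3.

## A DETAILED PROOFS

Unnumbered constants $c,C$ may change between lines. In A.1–A.4 they do not depend on $T$ or on the schedule.

### A.1 Schedules and concentration

A schedule satisfies $M(xt)\le xM(t)$ for $x\ge1$. Hence $M(t)\le t$ and $M(t+1)\le M(t)+1$. By induction, exactly $\max\{K,\lceil M(t)\rceil\}$ of the first $t\ge K$ rounds are forced, so
$$\frac{M(t)}{2K}\le\#\{\text{forced pulls of arm }j\text{ through round }t\}\le M(t).\tag{3}$$
Since $M(l)\ge(l/n)M(n)$ for $l\le n$,
$$\sum_{l\le n}M(l)^{-1/2}\le2n\,M(n)^{-1/2}.\tag{4}$$
The composition $M\circ M$ is also a schedule.

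For CDFs $F,F'$ and a monotone $\varphi$ with values in $[0,1]$, integration over the level sets of $\varphi$ gives
$$\Big|\int\varphi\,d(F-F')\Big|\le\|F-F'\|_\infty.\tag{5}$$

Let $D_{j,n}=\|\widehat F_{j,n}-F_j\|_\infty$. This sequence is a reverse submartingale (van der Vaart & Wellner, 1996, Section 2.4), and $\mathbb P(D_{j,n}>x)\le2e^{-2nx^2}$ (Massart, 1990). Doob's inequality gives, for $p\ge2$,
$$\mathbb E\sup_{n\ge x}D_{j,n}^p\le C_px^{-p/2}.\tag{6}$$
Put $\ell(n)=(\log3n)^{1/4}$. Applying (6) with $p=8$ on dyadic blocks yields
$$\mathbb P\big(\exists n\ge x:\ D_{j,n}>B\ell(n)/\sqrt n\big)\le\frac{C}{B^8\log3x},\qquad x\ge1.\tag{7}$$

### A.2 The upper bound in Theorem 5.1

Let $e(x)=\max_j\sup_{n\ge x}D_{j,n}$ and $h(s)=e(M(s)/2K)+\mathbf 1\{s<K\}$. The function $h$ is nonincreasing. By (3) and (6),
$$|Z_s-G(r_s)|\le h(s)+\eta,\qquad \mathbb Eh(s)\le CM(s)^{-1/2}.$$
In a nonforced round $t$, every arm has at least $m_t=\lceil M(t)/4K\rceil$ scores, and its $l$th score was recorded no earlier than round $l$. By (5) and the monotonicity of $h$,
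$$\max_i|\widehat\mu_i(t)-\mu_i|\le e(m_t)+\frac1{m_t}\sum_{l\le m_t}h(l)+\eta.$$
By (4) and $M(M(t))\le4KM(m_t)$, the right side has expectation at most $CM(M(t))^{-1/2}+\eta$.

A nonforced choice satisfies $\Delta_{I_t}\le2\max_i|\widehat\mu_i(t)-\mu_i|+b_{I_t}(t)$. The selected bonuses sum to at most $2\sqrt{\rho KT\log T}$. Applying (4) to $M\circ M$ gives
$$\mathbb ER_T\le K+M(T)+\frac{CT}{\sqrt{M(M(T))}}+2\eta T+2\sqrt{\rho KT\log T}.$$
Since $\Psi_M(T)\ge M(T)+T/\sqrt{M(T)}\ge T^{2/3}$, this is $O(\Psi_M(T))$. □

### A.3 The lower-bound construction

**Proposition A.1.** *Fix $K\ge3$, $\rho>0$ and $\beta\in(0,2/3)$. There is $c>0$ such that the following holds for all large $T$, uniformly in $M$ and $k$. Suppose $T^\beta\le k\le T^{2/3}$ and either*
$$\text{(I)}\quad M(T)\le k,\qquad\text{or}\qquad\text{(II)}\quad M(M(T))\le k\le M(T)/\log T.$$
*Then some lognormal instance has $\mathbb P(R_T\ge cT/\sqrt k)\ge c$.*

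The proof has five steps. When $k$ denotes a round, it is rounded down.

#### Step 1: the instance

Set
$$\delta=A/\sqrt k,\qquad g=\sqrt{(\log k)/k},$$
where the constant $A$ is chosen in Step 3. Note that $\delta=o(g)$.

Let $\log R_{i,1}\sim\mathcal N(\theta_i,\sigma_i^2)$, with $\theta_1=0$, $\sigma_2=2$, and $\sigma_i=1$ for $i\ne2$. Writing $\Phi$ for the standard normal CDF,
$$\mu_i=\frac1K\sum_j\Phi\Big((\theta_i-\theta_j)\big/\sqrt{\sigma_i^2+\sigma_j^2}\Big).$$
At $\theta=0$ all scores equal $1/2$, and the Jacobian is the Laplacian of a complete graph with positive weights. Its kernel consists of the constant vectors, and its range consists of the vectors with sum zero. The map $(\theta_j)_{j\ge2}\mapsto(\mu_1-\mu_j)_{j\ge2}$ therefore has an invertible derivative at zero. For large $T$ we may choose $\theta=O(g)$ so that
$$\Delta_1=0,\qquad\Delta_2=\delta,\qquad\Delta_j=g\quad(j\ge3).$$
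It suffices to show that $N_1(T)\le T/2$ with probability bounded below.

#### Step 2: a balanced start

Write $H(t)=\sum_{s\le t}|Z_s-G(r_s)|$.

**Lemma A.2.** *For each $B\ge1$ there are constants $n_*,c_1,C_1$, depending only on $B,K,\rho,C_0$, with the following property for large $T$. Suppose that all gaps are at most $g$ and that every arm satisfies*
$$D_{j,n}\le B\ell(n)/\sqrt n\quad(n\ge1),\tag{8}$$
$$\widehat F_{j,n}\ge F_j-1/n_*\quad(1\le n\le n_*).\tag{9}$$
*Then $\min_jN_j(k)\ge c_1k$ and $H(k)\le C_1\ell(k)\sqrt k$.*

*Proof.* Let $x(t)=(\min_jN_j(t))^{-1/2}$ for $t\ge K$, and $x(t)=1$ for $t<K$. For $t\le k$ we have $\eta\le C_0x(t)$, so (8) gives
$$H(t)\le(B+C_0)\,\ell(t)\sum_{s\le t}x(s).\tag{10}$$
It is enough to prove $x(t)\le\Lambda/\sqrt t$ for $t\le k$. We use induction, choosing constants $t_0,\Lambda,n_*$ in that order. The claim is trivial for $t\le t_0$ if $\Lambda\ge\sqrt{t_0}$. If $M(t)\ge t/4K$, it follows from (3) once $\Lambda\ge3K$.

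Now let $t>t_0\ge4K^2$ and $M(t)<t/4K$. Take an arm $i$ with $N_i(t)\ge t/K$, and let $u\le t$ be the round of its last nonforced pull. Then
$$u>n_i(u)\ge t/K-M(t)-1\ge t/2K.$$
We claim that
$$\widehat\mu_j(u)\ge\mu_j-b_j(u)/2\quad\text{for every }j.\tag{11}$$

Suppose first that $u\le n_*$. By (9), each of arm $j$'s scores after its first satisfies $Z_s\ge G(r_s)-1/n_*-\eta$. The arm's total shortfall is at most $2+n_*\eta\le3$ for large $T$. By (5) and (8),
$$\widehat\mu_j(u)\ge\mu_j-(B\ell(u)+3)/\sqrt{n_j(u)}.$$
Since $\ell(u)=o(\sqrt{\log u})$, this implies (11) when $t_0$ is large.

Suppose next that $u>n_*$. The induction hypothesis and (10) give
$$H(u-1)\le2(B+C_0)\Lambda\ell(u)\sqrt{u-1}\le2(B+C_0)\Lambda^2\ell(u)\sqrt{n_j(u)}.$$
Together with (5) and (8), this implies (11) when $n_*$ is large in terms of $\Lambda$.

In both cases, (5), (8), (10) and the induction hypothesis give $\widehat\mu_i(u)\le\mu_i+C\Lambda\ell(t)/\sqrt t$. Combining this with $U_i(u)\ge U_j(u)$ and (11),
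$$b_j(u)/2\le g+b_i(u)+C\Lambda\ell(t)/\sqrt t\quad\text{for every }j.$$
Divide by $\sqrt{\rho\log u}$, and use $g\le\sqrt{(\log t)/t}$, $\log u\ge\frac12\log t$ and $N_j(t)\ge n_j(u)$. We obtain
$$x(t)\le\frac{C'}{\sqrt t}\Big(1+\frac{\Lambda}{\ell(t)}\Big),$$
where $C'$ does not depend on $t_0$, $\Lambda$ or $n_*$. Requiring $\ell(t_0)\ge2C'$ and $\Lambda\ge2C'$ completes the induction. □

We next show that (8) and (9) hold together with probability at least a constant $p_0>0$, for a choice of $B$ depending only on $K$.

Form a sequence $v_1,v_2,\dots$ by concatenating the blocks $(0,1/q,\dots,(q-1)/q)$ for $q=1,2,\dots$. For $y\in[0,1]$, every initial segment of a block has at least a fraction $y$ of its points in $[0,y]$. A full block has at most $qy+1$ such points. The first $n$ terms meet at most $2\sqrt n$ blocks, so their eCDF at $y$ lies between $y$ and $y+4/\sqrt n$.

With probability $n_*^{-Kn_*}$, we have $F_j(R_{j,l})\in[v_l,v_l+1/n_*]$ for all $j$ and all $l\le n_*$. This gives (9), and $D_{j,n}\le4/\sqrt n$ for $n\le n_*$. By (7), the streams with their first $n_*$ terms removed satisfy (8) with a constant $B_0=B_0(K)$, independently and with probability at least $1/2$. The full streams then satisfy (8) with $B=B_0+4$.

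#### Step 3: a fluctuation of the reference

For $i=1,2$, put $\psi_i(r)=K^{-1}\big(\int F_i\,dF_3-F_i(r)\big)$. The error that arm 3's eCDF contributes to arm $i$'s expected score is
$$d_i(n)=\frac1K\int(\widehat F_{3,n}-F_3)\,dF_i=\frac1n\sum_{l\le n}\psi_i(R_{3,l}).$$
Let $\Sigma$ be the covariance of $\psi=(\psi_1,\psi_2)$ under $F_3$. As $T\to\infty$, it converges to the covariance of $K^{-1}(\Phi(X),\Phi(X/2))$ for a standard normal $X$. The functions $1,\Phi(x),\Phi(x/2)$ are linearly independent, so $\Sigma^{-1}$ is bounded for large $T$.

Step 5 specifies deterministic integers $0\le k_1<k_2=O(k)$. Define
$$z_l=\begin{cases}(-2,-3),&l\le k_1,\\(-4,0),&k_1<l\le k_2,\\(1,0),&l>k_2,\end{cases}\qquad (a_1(n),a_2(n))=\frac1n\sum_{l\le n}z_l,$$
with $a_i(0)=a_i(1)$. Let $\mathcal E$ be the event that, for all $n\ge c_1k$,
$$D_{j,n}\le\frac\delta{30}\quad(j\ne3),\qquad|\mu_i+d_i(n)-\mu_2-\delta a_i(n)|\le\frac\delta{30}\quad(i=1,2).\tag{12}$$
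Let $\mathcal E'$ be the same event with 60 in place of 30.

Define a product measure $\mathbb Q$ by giving $R_{3,l}$ the density
$$1+\delta\,(z_l-(1,0))^{\top}\Sigma^{-1}\psi$$
with respect to $F_3$, leaving the other streams unchanged. This is a probability density for large $T$, and it equals 1 for $l>k_2$. Under $\mathbb Q$, the mean of $\mu_i+d_i(n)$ is $\mu_2+\delta a_i(n)$. Kolmogorov's inequality on dyadic blocks, together with (6), gives
$$1-\mathbb Q(\mathcal E')\le\frac{C}{c_1k\delta^2}=\frac{C}{c_1A^2}.$$
Fix $A\ge\max\{30C_0,20\sqrt\rho\}$ large enough that this is at most $1/2$. By Cauchy–Schwarz,
$$\tfrac14\le\mathbb P(\mathcal E')\,\mathbb E(d\mathbb Q/d\mathbb P)^2\le\mathbb P(\mathcal E')\exp(C\delta^2k_2).$$
Since $\delta^2k_2=O(1)$, we have $\mathbb P(\mathcal E')\ge p_1$ for a constant $p_1>0$.

Replacing the first $\lfloor k^{1/4}\rfloor$ rewards of every stream changes each quantity in (12) by at most $k^{1/4}/(c_1k)\le\delta/60$. Thus $\mathcal E$ has conditional probability at least $p_1$ given any values of those rewards. Those rewards determine (9), and (8) for $n\le k^{1/4}$. By (7), the remainder of (8) fails with probability $o(1)$. Hence (8), (9) and (12) hold together with probability at least $p_0p_1-o(1)$.

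We need one further event. When $s>k$ and $I_s=i\in\{1,2\}$, put
$$V_s=\frac{\widehat F_{3,N_3(s-1)}-F_3}{K},\qquad\xi_s=\Big(V_s(r_s)-\int V_s\,dF_i\Big)\mathbf 1\{\|V_s\|_\infty\le k^{-1/4}\},$$
and put $\xi_s=0$ otherwise. Along the successive pulls of arm $i$, these are martingale differences bounded by $2k^{-1/4}$. By Azuma's inequality, outside an event of probability $4Te^{-\sqrt k/8}=o(1)$, the sum over the first $n$ pulls has absolute value at most $\sqrt n$, for both arms and all $n\le T$.

The intersection of these events has probability at least $p_0p_1/2$ for large $T$. The rest of the proof is deterministic on that intersection.

#### Step 4: the indices

After round $k$ all counts are at least $c_1k$, so by (8) the indicator in $\xi_s$ equals one. For $s>k$ with $I_s=i\in\{1,2\}$, (12) and $\eta\le\delta/30$ give
$$\big|Z_s-\big(G(r_s)-\mu_i\big)-\xi_s-\mu_2-\delta a_i(N_3(s))\big|\le\delta/10.$$
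For $s\le k$, the left sides sum to at most $H(k)+5\delta k=O(\ell(T)\sqrt k)$.

Let $\bar a_i(t)$ be the average of $a_i(N_3(s))$ over the pulls of arm $i$ before round $t$. Summing, and using (5), (8) and the bound on $\sum\xi_s$, we get for $k<t\le T$
$$|\widehat\mu_i(t)-\mu_2-\delta\bar a_i(t)|\le\delta/10+O\big(\ell(T)/\sqrt{n_i(t)}\big).$$
The last term is $o(b_i(t))$, because $\log t\ge\beta\log T$. Therefore
$$\delta(\bar a_i(t)-0.1)\le U_i(t)-\mu_2\le\delta(\bar a_i(t)+0.1)+2b_i(t).\tag{13}$$
Set $m=\max\{M(T),k\log T\}$. If $n_i(t)\ge m$, then $2b_i(t)\le\delta/10$. This gives the following rule.

> **Selection rule.** An arm $i\in\{1,2\}$ with $n_i(t)\ge m$ can be selected in a nonforced round only if $\bar a_i(t)\ge\bar a_{3-i}(t)-0.3$.

For $j\ge3$ and $t>k$, (8) and Lemma A.2 give
$$\widehat\mu_j(t)\le\mu_j+O(\ell(T)/\sqrt k)=\mu_2-g+o(g).$$
Since $a_2\ge-3$, (13) gives $U_2(t)\ge\mu_2-o(g)$. A nonforced pull of $j$ therefore requires $b_j(t)\ge g/2$, which implies $n_j(t)\le4\rho k/\beta$. With $C_2=2+4\rho/\beta$ and $T$ large,
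$$N_j(t)\le C_2k+M(t)\le3m\qquad(j\ge3,\ t\le T).\tag{14}$$

#### Step 5: the best arm is abandoned

In case (I), take $k_1=0$ and $k_2=\lceil(C_2+1)k\rceil$. By (14), $N_3(T)\le k_2$, so $(\bar a_1,\bar a_2)=(-4,0)$ throughout. The selection rule gives $N_1(T)\le2m+1=o(T)$.

In case (II), $m=M(T)$ and $M(m)\le k$. Take
$$k_1=\lceil(C_2+3K+11)k\rceil,\qquad k_2=\lceil C_2k\rceil+42(60Kk_1+1),$$
$$t_1=\lceil(3K+10)m\rceil,\qquad t_2=\min\{t\in\mathbb N:M(t)\ge60Kk_1\},\qquad t_3=42t_2.$$
Then $M(t_1)\le(3K+11)k$ and $M(t_3)\le42(60Kk_1+1)$. Since $M(T)\ge k\log T$, for large $T$ the time $t_2$ exists and $t_1<t_2<t_3<T$. By (3) and (14),
$$N_3(t_1)\le k_1,\qquad N_3(t_2)\ge30k_1,\qquad N_3(t_3)\le k_2.$$

*Arm 1 accumulates low scores.* Through round $t_1$ we have $(\bar a_1,\bar a_2)=(-2,-3)$. The selection rule gives $N_2(t_1)\le3m$. With (14), this implies $N_1(t_1)\ge10m$.

*Arm 2 takes over.* We have $a_1(N_3(s))\le-2$ for $s\le t_3$, and $a_1(N_3(s))\le-3.9$ for $t_2\le s\le t_3$. If $t\le t_3$ and $n_1(t)\ge10t_2$, then
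$$\bar a_1(t)\le0.1(-2)+0.9(-3.9)<-3.3\le\bar a_2(t)-0.3.$$
Hence $N_1(t_3)\le10t_2+m\le11t_2$. Arms $3,\dots,K$ have at most $3Km\le t_2$ pulls in total, so $N_2(t_3)\ge30t_2$. Since $a_2(N_3(s))\ge-0.1$ for all $s\ge t_2$,
$$\bar a_2(t)\ge-0.2\quad\text{for all }t>t_3.$$

*FE does not restore arm 1.* Suppose that arm 1 has a nonforced pull in $(t_3,T]$, and let $t$ be the first. Through round $t_3$, it has at least $10m$ pulls, each with $a_1\le-2$. Since then it has had at most $m$ forced pulls, each with $a_1\le1$. Thus $\bar a_1(t)\le-2+3/11<\bar a_2(t)-0.3$, contradicting the selection rule.

It follows that $N_1(T)\le12t_2\le T/2$, and so $R_T\ge\delta T/2$. This proves Proposition A.1. □

### A.4 The lower bounds in Theorem 5.1 and proof of Corollary 5.2

Applying (3) to a fixed lognormal instance with a positive gap gives $W_T\ge cM(T)$.

Put $k=M(M(T))\ge T^\beta$. If $k>T^{2/3}$, then $\Psi_M(T)\le2M(T)$ and both lower bounds follow. Otherwise, Proposition A.1 proves part 3. The remaining case of part 2 has $k\le M(T)<k\log T$. Here $W_T\ge cT/\sqrt{M(T)}$: this follows from $W_T\ge cM(T)$ if $M(T)>T^{2/3}$, and from case (I) with $M(T)$ in place of $k$ otherwise. This completes the proof of Theorem 5.1.

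Part 1 of the corollary follows because $M(M(T))=T^{\alpha^2}$. For part 3, the stated schedule has $\Psi_M(T)=2T^{2/3}$. Every schedule either has $M(T)>T^{2/3}$ or satisfies (I) with $k=T^{2/3}$, so $W_T\ge cT^{2/3}$.

For part 2, let $\alpha=\sqrt3-1$, which solves $\alpha=1-\alpha^2/2$. If $M(T)>T^\alpha$ infinitely often, we are done. Otherwise $M(t)\le2t^\alpha$ for all large real $t$. Put $k=4T^{\alpha^2}$, and note that $1/2<\alpha^2<2/3$ and $\alpha^3<1/2$. For large $T$ we have $M(M(T))\le k$.

If $M(T)\le k$ or $M(T)\ge k\log T$, Proposition A.1 gives $W_T\ge cT^\alpha$. In the intermediate case,
$$M(M(T))\le2(k\log T)^\alpha\le\sqrt T\le M(T)/\log T.$$
Case (II) with $\sqrt T$ in place of $k$ then gives $W_T\ge cT^{3/4}\ge cT^\alpha$. □

### A.5 Proof of Theorem 5.3

We use the following result of Anonymous (2027, Theorem 6.1 and Eq. 23). On every fixed instance, the no-FE variant with $\rho>0$ satisfies, almost surely,
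$$\widehat\mu_i(t)\to\mu_i\ \text{ for all }i,\qquad N_j(t)/\log t\to\rho/\Delta_j^2\ \text{ whenever }\Delta_j>0.\tag{15}$$
Constants below may depend on $\rho$ and the instance.

#### Step 1: an alternative instance

We construct an instance in which arm 1 keeps its law and remains optimal, but has a score barely above $1/2$.

By (2), we can choose $p\in(2/(K+2),\pi)$ and then $q\in(1/2,w)$ so that
$$s_1=\frac{1/2+p+(K-2)q}{K}$$
exceeds $1/2$ by an arbitrarily small amount. Make this excess small enough that
$$\gamma=\min\Big\{\frac{\pi-p}{K},\ \frac{K-1+(K-2)q}{2K}-s_1\Big\}>0.$$
This is possible because the second entry equals $(K-3/2-p-Ks_1)/2K$, which is positive at $s_1=1/2$ when $K\ge4$ and $p<1/2$.

For $\lambda\in[0,1]$, define
$$s_2(\lambda)=\frac1K\Big[\frac32-p+(K-2)\big((1-\lambda)(1-p)q+\lambda(1-p+pq)\big)\Big].$$
The inequality $s_2(0)<s_1$ is equivalent to $p(2+(K-2)q)>1$, which holds by the choice of $p$ and $q$. Also $s_2(1)>1/2$. We can therefore fix $\lambda$ with $1/2\le s_2(\lambda)<s_1$.

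Fix $0<\varepsilon<\min\{\gamma/7,(s_1-s_2(\lambda))/2\}$. Choose compact intervals $J_1<J_2<J_3<J_4$ of positive length in $J$, such that $F_1,F_2\le\varepsilon$ on $J_1\cup J_2$ and $F_1,F_2\ge1-\varepsilon$ on $J_3\cup J_4$. Define the alternative laws as follows.

- Arm 1 keeps its law.
- Each arm $j\ge3$ is uniform on the middle third of $J_1$ with probability $q$, and on the middle third of $J_3$ otherwise.
- Arm 2 selects $J_1$ with probability $p$ and $J_3$ otherwise. It is uniform on that interval's upper third with probability $\lambda$, and on its lower third otherwise.

The alternative scores of arms 1 and 2 are within $\varepsilon$ of $s_1$ and $s_2(\lambda)$, so their sum exceeds 1. The scores of continuous arms sum to $K/2$, so the remaining arms have a common score below $1/2$. Arm 1 is therefore uniquely optimal. Each altered law has a density, relative to the true law, bounded by a constant $L\ge1$.

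#### Step 2: arm 1 accumulates low scores

Let $n=\lceil2\rho\varepsilon^{-2}\log T\rceil$, and let $\tau$ be the first round after $n$ in which arm 2 is selected. Under the alternative, (15) shows that every index converges to arm 1's alternative score. By (15) and the Glivenko–Cantelli theorem, the following hold with alternative probability at least $1/2$ for large $n$:

- $\tau\le n^2$ and $n_1(\tau)\ge n/2$.
- $c\log n\le n_j(\tau)\le C_3\log n$ for all $j\ge2$.
- $u:=U_2(\tau)=\max_iU_i(\tau)\le s_1+2\varepsilon$.
- Before $r_\tau$ is observed, every eCDF is within $\varepsilon$ of its alternative CDF.

This event is determined before $r_\tau$ is observed, and on it the likelihood ratio is at most $L^{KC_3\log n}$. Its true probability is therefore at least $n^{-C}$. From now on we work under the true laws and condition on a history in this event.

#### Step 3: arm 2 takes over

Let $h=\lceil\varepsilon^{-1}C_3\log n\rceil$. With conditional probability at least $n^{-C}$, the next $h$ rewards in arm 2's stream lie in $J_4$ and the following $h$ lie in $J_2$. Condition on this as well.

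As long as no other arm is pulled, a reward in $J_4$ scores at least $(K-1)/K-\varepsilon$, and a reward in $J_2$ scores at least $(K-2)q/K-\varepsilon$. Every initial segment of the $2h$ scores then has mean at least $s_1+\gamma-\varepsilon$.

The quantity $n_2(t)b_2(t)$ is nondecreasing in $t$. After $i$ consecutive pulls of arm 2, with $1\le i\le2h$, we therefore have
$$U_2(\tau+i)\ge\frac{n_2(\tau)u+i(s_1+\gamma-\varepsilon)}{n_2(\tau)+i}\ge u+\frac{\gamma-3\varepsilon}{C_3\log n+1}.$$
Every other index is at most $u+O(h/n)$, since only $\log t$ has changed. For large $n$, induction shows that all $2h$ pulls are consecutive. Because $n_2(\tau)\le\varepsilon h$, arm 2's average afterwards is at least $s_1+\gamma-2\varepsilon$.

Let $Y_j=\int\widehat F_j\,dF_2$, where $\widehat F_j$ is arm $j$'s current eCDF. Thus $Y_j$ is the average of $1-F_2(R_{j,l})$ over the rewards observed so far. Put $y_1=\pi$, $y_2=1/2$, and $y_j=q$ for $j\ge3$. After the $2h$ pulls,
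$$Y_j\ge y_j-2\varepsilon\quad\text{for all }j.$$
For $j\ne2$, this follows from the eCDF condition in Step 2. For $j=2$, the rewards in $J_2$ alone give $Y_2\ge(1-\varepsilon)/(2+\varepsilon)$.

#### Step 4: arm 2 stays ahead

Each future term of $Y_j$ lies in $[0,1]$ and has mean at least $y_j$. Every arm already has at least $c\log n$ observations. By Hoeffding's inequality, $Y_j\ge y_j-3\varepsilon$ for all $j$ at all later times, except with probability at most
$$K\sum_{N\ge c\log n}e^{-2\varepsilon^2N}=o(1).$$

Inserting a reward into its own eCDF cannot lower its score. While the bounds on $Y_j$ hold, the conditional mean of arm 2's next score is therefore at least
$$\frac1K\sum_jY_j\ge s_1+\frac{\pi-p}K-3\varepsilon\ge s_1+\gamma-3\varepsilon.$$
Apply the Azuma–Hoeffding inequality to arm 2's centered scores, with the same union bound. With conditional probability $1-o(1)$, we have $\widehat\mu_2(t)\ge s_1+\gamma-4\varepsilon$ at all later times.

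Until arm 1 is pulled again, its index in rounds $t\le T$ is at most
$$s_1+2\varepsilon+\sqrt{2\rho(\log T)/n}\le s_1+3\varepsilon<s_1+\gamma-4\varepsilon.$$
Arm 1 is therefore never selected in rounds $\tau,\dots,T$, and $N_1(T)\le n^2$.

Multiplying the three probabilities gives $\mathbb P(N_1(T)\le n^2)\ge n^{-C}$. Since $n=\Theta(\log T)$ and $R_T\ge\Delta_{\min}(T-N_1(T))$, both claims follow. □

### A.6 Proof of Proposition 5.4

By (5), a rescored mean differs from $\mu_i$ by at most $2e(m_t)$, which has expectation $O(M(t)^{-1/2})$. The summation in A.2 proves the first claim.

For the second, consider round $t$. Outside an event of probability $2Kt^{1-2\rho}$, we have $D_{i,n}\le\sqrt{\rho(\log t)/n}$ for all $i$ and all $n\le t$. These failure probabilities are summable when $\rho>1$.

Let $\widehat G$ be the current reference. On the good event, selecting $j\ge2$ requires
$$2b_j(t)\ge\int\widehat G\,d(F_1-F_j)\ge\frac1K\int\widehat F_{j,n_j(t)}\,d(F_1-F_j)\ge\frac{\mathbb P(R_{1,1}>R_{j,1})-1/2-2b_j(t)}K.$$
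The first inequality uses (5). The second uses stochastic dominance to discard nonnegative terms. For distinct continuous laws with $F_1\le F_j$, we have $\mathbb P(R_{1,1}>R_{j,1})>1/2$. Hence $b_j(t)$ is bounded below by a positive constant, and $n_j(t)=O(\log T)$. □
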